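# End point singularities and the exact regularization error in control constrained boundary control of the Navier-Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider optimal Dirichlet control of the stationary Navier-Stokes equations in a smooth, simply connected planar domain, with smooth data and $\mathbf H^1$ tracking. The control acts on an arc, and both of its components have smooth upper bounds which vanish at the ends of the arc. We show that, up to a function in $H^s$ for all $s<1/2$, the multiplier of the constraint consists of two explicit inverse square root singularities at the ends. Their coefficients $k_0,k_1\ge0$ can be positive for an open set of smooth targets. Under a regular point condition, a flux condition on the bound and a second order sufficient condition, the $\mathbf H^1$ error of the Moreau-Yosida regularization with parameter $\gamma$ equals $(K\sqrt{k_0^2+k_1^2}+o(1))\gamma^{-1/2}$, with a universal constant $K\in(0.488,0.5]$. If both coefficients vanish, the error is of almost first order. Otherwise the optimal values converge like $\gamma^{-1}\ln\gamma$, and for large $\gamma$ the regularized active sets have infinitely many components.

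*Key words:* Dirichlet boundary control, Navier-Stokes equations, control constraints, Moreau-Yosida regularization, boundary layers

## 1 Introduction

Blowing, suction and moving walls act on a viscous fluid through Dirichlet data, and the corresponding control problems have long been studied (cf. [8]). For states of finite energy the controls lie in a trace space of order $1/2$, so that the multiplier of a pointwise bound is a priori only a distribution. De los Reyes and Kunisch [5] met this difficulty for controls in $\mathbf H^{1/2}_{00}(\Gamma_1)$, with $\Gamma_1$ a part of the boundary. They replaced the bound by a penalty with parameter $\gamma$, solved the resulting problem by a semi-smooth Newton method, and proved convergence as $\gamma\to\infty$, without a rate. This leaves open whether the multiplier really fails to be in $L^2$ for smooth data, and what the regularization costs.

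For the Poisson equation, constrained control in the energy space leads to a scalar Signorini problem (cf. [13]). For the Stokes equations, unconstrained control of the whole boundary is analyzed in [7]. The behaviour of active set methods for Signorini problems without regularization is investigated in [14]. Rates for the penalty method in contact problems are known under regularity assumptions which place the multiplier in $L^2$ (cf. [2]). The result closest to our asymptotics is due to Costabel and Dauge [4], who constructed the corner layers of a linear scalar problem in which a penalized Dirichlet condition adjoins a Neumann condition.

The mechanism found here has a counterpart in fracture mechanics. The linear solution for an interface crack oscillates at the tip [16]. Comninou [3] removed the oscillation by introducing a contact zone with singular pressure, see also [1,10]. These expansions are computed for a prescribed state of contact near the tip. In our problem both components are constrained and nothing is assumed about the active sets.

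In the present paper we answer both questions for smooth data on a smooth, simply connected domain. At each end of $\Gamma_1$ there are two possibilities. Either the multiplier is almost in $H^{1/2}$, or it blows up like the inverse square root of the distance, while one component of the control stays at its bound. The second case occurs for an open set of targets, for suitable data and at any viscosity. Under the regular point condition of [5], a flux condition and a second order condition, this alternative determines the regularization error. In the singular case a universal nonlinear boundary layer of width $1/\gamma$ produces an error of exact order $\gamma^{-1/2}$. Inside this layer the regularized control winds infinitely often around the bound.

Section 2 identifies the boundary operator of the problem and collects its properties. Section 3 describes the optimal controls and multipliers. The regularized problems are treated in section 4, and section 5 provides data for which the singular case occurs.

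## 2 State equations and boundary operators

Let $\Omega\subset\mathbb R^2$ be bounded and simply connected, with $C^\infty$ boundary $\Gamma$ and outer normal $n$. Let $\Gamma_1\subset\Gamma$ be an open arc with distinct end points. We identify it with $(0,\ell)$ through the arc length $x$, with $\Omega$ on the left. Functions on $\Gamma_1$ or on $(0,\infty)$ are extended by zero.

We identify $v=(v_1,v_2)$ with $v_1+iv_2$, but all pairings are real. Inequalities and $v^\pm=\max(0,\pm v)$ refer to Cartesian components. We write $H^{\sigma-}=\bigcap_{s<\sigma}H^s$ and
$$\mathbf V=\{v\in\mathbf H^1_0(\Omega):\operatorname{div}v=0\},\qquad \mathcal U=\Big\{h\in\mathbf H^{1/2}_{00}(\Gamma_1):\int_{\Gamma_1}h\cdot n=0\Big\}.$$
For $u\in\mathcal U$, a state is a variational solution $y\in\mathbf H^1(\Omega)$ of
$$-\nu\Delta y+(y\cdot\nabla)y+\nabla p=f,\qquad \operatorname{div}y=0,\qquad y|_\Gamma=g+u,\tag{1}$$
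where $\nu>0$, $f$ and $g$ are smooth, and $\int_\Gamma g\cdot n=0$. We set $c(y,v,\psi)=((y\cdot\nabla)v,\psi)$ and $\mathcal M(y)=\sup_{v\in\mathbf V}|c(v,y,v)|/\|\nabla v\|^2$.

We use Cattabriga's estimates (cf. [6], section IV.6). For $1<r<\infty$ and $j=0,1$, the Stokes problem with force in $W^{j-1,r}$ and boundary values of zero flux in $W^{j+1-1/r,r}$ is well posed in $W^{j+1,r}\times W^{j,r}/\mathbb R$.

### 2.1 The boundary force

Let $\mathcal Hv(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{v(t)}{x-t}\,dt$ and $\Lambda v=\mathcal Hv'$. For $\tau\in\{0,\frac12\}$ we put $A_\tau v=\Lambda v-i\tau v'$, and $A=A_{1/2}$. Thus
$$Av=\big(\Lambda v_1+\tfrac12v_2',\ \Lambda v_2-\tfrac12v_1'\big).$$
The operator $A$ commutes with the reflection $\mathcal Rv(x)=(v_2,v_1)(\ell-x)$.

**Lemma 1** *Let $(Y,\phi)\in\mathbf H^1(\Omega)\times L^2(\Omega)$ solve $-\Delta Y+\nabla\phi=0$, $\operatorname{div}Y=0$, $Y|_\Gamma=h\in\mathcal U$. Then $\partial_nY-\phi n=2Ah+\varrho$ on $\Gamma_1$, with $\|\varrho\|_{C^1[0,\ell]}\le C(\|Y\|_{\mathbf H^1}+\|\phi\|_{L^2})$.*

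**Proof.** By density we may take $h\in C_c^\infty(\Gamma_1)$. We use the Goursat representation (cf. [12]), with $z$ the complex coordinate in $\Omega$. The function $Q=2Y_z-\phi=i\operatorname{curl}Y-\phi$ is holomorphic. Let $Q_1$ be its primitive with mean zero. Since $4Y_z=Q-\bar Q$, we have
$$4Y=Q_1-z\bar Q+\bar Q_2$$
with $Q_2$ holomorphic. The unit tangent is $in$, so $\partial_nY=nY_z+\bar nY_{\bar z}$ and $ih'=\bar nY_{\bar z}-nY_z$. Hence
$$\partial_nY-\phi n=nQ+ih'=-i(Q_1|_\Gamma)'+ih'.$$

Let $\mathcal C$ denote the inner boundary value of the Cauchy integral over $\Gamma$. By the Plemelj formula, $\mathcal CQ_1=Q_1$ and
$$\mathcal C\bar Q=\frac1\pi\int_\Gamma\bar Q(t)\operatorname{Im}\frac{dt}{t-z},\qquad \mathcal C(z\bar Q)=z\,\mathcal C\bar Q+\frac1{2\pi i}\int_\Gamma\bar Q\,dt,$$
and the first of these formulas also holds for $Q_2$. The kernels are smooth, and the $H^{-1/2}(\Gamma)$ norm of a harmonic function is bounded by its $L^2(\Omega)$ norm (cf. [11]). On $[0,\ell]$, $\mathcal Ch$ differs from $\frac12(h+i\mathcal Hh)$ by an integral with smooth kernel. Applying $\mathcal C$ to the representation gives $Q_1=2h+2i\mathcal Hh$ on $[0,\ell]$, up to a term whose $C^2$ norm has the required bound. □

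### 2.2 The operator on the half-line

For $|\operatorname{Re}\omega|<1$ and $x>0$ one has $\Lambda x_+^\omega=\omega\cot(\pi\omega)x^{\omega-1}$, as the harmonic extension $r^\omega\sin(\omega(\pi-\theta))/\sin\pi\omega$ shows. In particular,
$$w_0=\sqrt x\,e_2,\qquad \mu_0=\frac{e_1}{2\sqrt x}\qquad\text{satisfy}\qquad 2Aw_0=\mu_0\ \text{ on }(0,\infty).$$
By duality, for $v\in C_c^\infty(0,\infty)$,
$$\int_0^\infty x^{-\omega}A_\tau v\,dx=\omega(\cot\pi\omega-i\tau)\,\hat v(\omega),\qquad \hat v(\omega)=\int_0^\infty x^{-\omega-1}v\,dx.\tag{2}$$
For $\omega=i\xi$ the multiplier is $\xi\coth\pi\xi+\tau\xi$, which is comparable to $1+|\xi|$. Therefore
$$X=\{v:\ t\mapsto v(e^t)\text{ belongs to }H^{1/2}(\mathbb R)\},\qquad \|v\|_X^2=2\langle Av,v\rangle,$$
is a Hilbert space whose norm is invariant under dilations. It embeds into $L^q(dx/x)$, and compactly into $L^q(0,R)$, for $2\le q<\infty$. Its elements supported in $[0,\ell]$ form $\mathbf H^{1/2}_{00}(\Gamma_1)$.

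For $\zeta\in C_c^\infty(\mathbb R)$, an integration by parts gives
$$[A_\tau,\zeta]v=\mathcal H(\zeta'v)-i\tau\zeta'v+\frac1\pi\int\partial_t\frac{\zeta(\cdot)-\zeta(t)}{\cdot-t}\,v(t)\,dt.\tag{3}$$
The kernel is smooth, and its $H^1(\mathbb R)$ norm in the first variable is $O((1+|t|)^{-2})$. We also set
$$\varepsilon=\frac{\ln3}{2\pi},\qquad \omega_0=\tfrac12,\qquad\omega_{1/2}=\tfrac12-i\varepsilon,\qquad G_v(r)=\frac1\pi\int_0^\infty\frac{v(x)}{(x+r)^2}\,dx.$$

**Lemma 2** *Let $v\in X$, and suppose that $\psi=A_\tau v$ lies in $L^q(0,\infty)$ for all $2\le q<\infty$ and is $O(x^{-2})$ at infinity. Then $\|x^\theta v'\|_{L^2}\le C_\theta\|x^\theta\psi\|_{L^2}$ for $0<\theta\le\frac12$, and for $0<\delta<\frac12$,*
$$v=\kappa x^{\omega_\tau}+O(x^{1-\delta}),\qquad \kappa=\frac1{\pi(1-\tau^2)\omega_\tau}\int_0^\infty x^{-\omega_\tau}\psi\,dx.\tag{4}$$

**Proof.** The function $\int x^{-\omega}\psi\,dx$ is holomorphic for $|\operatorname{Re}\omega|<1$ and square integrable on vertical lines, locally uniformly. By density, (2) holds on the imaginary axis. In $0\le\operatorname{Re}\omega<1$ the multiplier has the single, simple zero $\omega_\tau$, with derivative $-\pi(1-\tau^2)\omega_\tau$, and it grows like $|\operatorname{Im}\omega|$. We shift the line in the inversion formula. The line $\operatorname{Re}\omega=\frac12-\theta$ and Plancherel's theorem give the estimate. The line $\operatorname{Re}\omega=1-\delta$, the residue theorem and the Cauchy-Schwarz inequality give (4). □

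The next identity is a weighted form of the $J$-integral of fracture mechanics (cf. [15]).

**Lemma 3** *If $v\in X$ and $\sqrt x\,v'\in L^2$, then for $r>0$*
$$\frac{\pi r}2|G_v(r)|^2=\int_0^\infty\frac x{x+r}\,Av\cdot v'\,dx.\tag{5}$$

**Proof.** By (2), both sides are continuous in the $H^1$ norm of $v(e^t)$, so let $v\in C_c^\infty(0,\infty)$. We have $Av\cdot v'=\mathcal Hv'\cdot v'$. After symmetrization the right hand side equals
$$\frac1{2\pi}\iint\frac{r\,v'(x)\cdot v'(t)}{(x+r)(t+r)}\,dx\,dt,$$
and $\int v'/(x+r)\,dx=\pi G_v(r)$. □

We call $(v,m)$ *complementary* on an interval if there $v\ge0$, $m\ge0$ and $\langle m,\zeta v\rangle=0$ for all scalar test functions $\zeta\ge0$.

**Lemma 4** *Let $I\Subset I'\Subset(0,\infty)$ be intervals and $0\le s<\frac12$. Let $v\in X$ satisfy $A_\tau v=m+F$ on $rI'$, where $m=0$ or $(v,m)$ is complementary. Then*
$$\|v(r\,\cdot)\|_{H^{1+s}(I)}\le Cr\big(G_{|v|}(r)+\|F(r\,\cdot)\|_{H^s(I')}\big),$$
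*with $C$ independent of $r$.*

**Proof.** By scaling let $r=1$. We use the method of translations. Take $\zeta=\eta^2$, where $\eta\in C_c^\infty(I')$ equals one on $I$. Then $V=\zeta v$ satisfies
$$(A_\tau+1)V=\zeta m+\psi\ \text{ on }\mathbb R,\qquad \psi=\zeta F+[A_\tau,\zeta]v+V.$$
Let $\Delta_tV=V(\cdot+t)-V$. Since $\langle\zeta m,V\rangle=0$ and $\langle\Delta_t(\zeta m),\Delta_tV\rangle\le0$, we obtain
$$\|V\|_{H^{1/2}}\le C\|\psi\|_{H^{-1/2}},\qquad \|\Delta_tV\|_{H^{1/2}}\le C\|\Delta_t\psi\|_{H^{-1/2}}.$$
Squaring the second inequality and integrating against $|t|^{-2-2s}dt$ yields $\|V\|_{H^{1+s}}\le C\|\psi\|_{H^s}$.

For $s=0$, (3) gives $\|\psi\|_{L^2}\le C(\|F\|_{L^2(I')}+G_{|v|}(1)+\|\eta v\|_{L^2})$. The last term can be absorbed, because $\|\eta v\|_{L^2}^2\le\|V\|_\infty\|v\|_{L^1(I')}\le C\|V\|_{H^1}G_{|v|}(1)$. For $s>0$ we estimate $\psi$ by (3) and by the case $s=0$ on an intermediate interval. □

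## 3 Optimal control problem

### 3.1 Problem statement

Let $\alpha>0$ and let $z_d$ be smooth on $\bar\Omega$. As in [5] the bound $b$ belongs to $\mathbf H^{1/2}_{00}(\Gamma_1)$. We take it smooth on $[0,\ell]$, so that $b(0)=b(\ell)=0$, and assume that some $u\in\mathcal U$ satisfies $u\le b$. The problem is
$$\min\ J(y,u)=\tfrac12\|y-z_d\|^2_{\mathbf H^1}+\tfrac\alpha2\|u\|^2_{\mathbf L^2(\Gamma_1)}\quad\text{subject to (1)},\ u\in\mathcal U,\ u\le b.\tag{$\mathcal P$}$$
It has a solution ([5], Theorem 9). Throughout we write $w=b-u$.

### 3.2 Optimality system

A feasible pair is called *stationary* if there are $\lambda\in\mathbf V$, $\phi\in L^2(\Omega)$ and $\mu\in\mathbf H^{1/2}_{00}(\Gamma_1)'$ such that $\mu\ge0$, $\langle\mu,w\rangle=0$ and
$$\nu(\nabla\lambda,\nabla v)+c(y,v,\lambda)+c(v,y,\lambda)+(y-z_d,v)_{\mathbf H^1}+\langle\alpha u+\mu,v\rangle=(\phi,\operatorname{div}v)\tag{6}$$
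for all $v\in\mathbf H^1(\Omega)$ vanishing on $\Gamma\setminus\Gamma_1$. This is system (14) of [5], with the multiplier of the flux condition included in $\phi$. We shall use the conditions
$$\nu>\mathcal M(y),\qquad \int_{\Gamma_1}b\cdot n\ne0.\tag{7}$$
The first is the regular point condition of [5]. It makes the linearized equations coercive on $\mathbf V$. Near $(y,u)$ the solutions of (1) then form the graph of a smooth map $S$ on $\mathcal U$, and we put $j(u)=J(S(u),u)$.

**Lemma 5** *Every solution of $(\mathcal P)$ which satisfies (7) is stationary.*

**Proof.** By (7), $\mathbf H^{1/2}_{00}(\Gamma_1)=\mathcal U\oplus\mathbb Rw$. Define $\mu=-j'(u)$ on $\mathcal U$ and $\langle\mu,w\rangle=0$. If $v=h+tw\ge0$ with $h\in\mathcal U$, then $u-\delta h=b-(1-\delta t)w-\delta v\le b$ for small $\delta>0$. Hence $\langle\mu,v\rangle\ge0$. Define $\lambda$ by (6) with $v\in\mathbf V$. The left hand side of (6) then vanishes on $\mathbf V$ and on all $S'(u)h$, hence on all divergence free test functions. Since the divergence maps the test space onto $L^2(\Omega)$, the function $\phi$ exists. □

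Note that test functions in $\mathbf H^1_0$ determine $\phi$ up to its mean. Under (7), the mean is obtained by testing (6) with an extension of $w$.

**Lemma 6** *If (1) and (6) hold, with any $\mu$, then*
$$Aw=\tfrac12\mu+\Phi\quad\text{on }(0,\ell),\tag{8}$$
*with $\Phi\in H^{1/2-}(0,\ell)$. In each $H^s$, $s<\frac12$, the function $\Phi$ depends continuously on $(y,\lambda,\phi,z_d)\in\mathbf H^1\times\mathbf V\times L^2\times\mathbf H^2$ and is bounded on bounded sets. If $u\in W^{1,3/2}$, then $\Phi-\frac1\pi b'\ln\frac x{\ell-x}\in C^{1/5}[0,\ell]$.*

**Proof.** By (6), $Y=y+\nu\lambda$ and $\phi$ solve the Stokes equations with boundary values $g+u$ and force
$$\tilde f=(y\cdot\nabla)\lambda-(\nabla y)^T\lambda-y+z_d-\Delta z_d,$$
and $\partial_nY-\phi n=\partial_nz_d-\alpha u-\mu$ on $\Gamma_1$. Let $(Y^1,\phi^1)$ solve the Stokes problem with force $\tilde f$, boundary values $g$ and $\int\phi^1=0$. Since $\tilde f\in L^r$ for all $r<2$, the function $T=\partial_nY^1-\phi^1n$ lies in all $W^{1-1/r,r}(\Gamma)$, $r<2$, hence in $H^{1/2-}$. Lemma 1, applied to $(Y-Y^1,\phi-\phi^1)$, gives (8) with
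$$\Phi=Ab+\tfrac12(\varrho+T+\alpha u-\partial_nz_d).$$
The function $Ab-\frac1\pi b'\ln\frac x{\ell-x}$ is smooth on $[0,\ell]$. This proves the first two assertions.

If $u\in W^{1,3/2}\subset W^{3/5,5/2}$, Cattabriga's estimates give $y,Y\in W^{1,5/2}$. Thus $\lambda\in W^{1,5/2}$, $\tilde f\in L^{5/2}$ and $T\in C^{1/5}$. □

We fix $\chi\in C_c^\infty(-\ell/2,\ell/2)$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Then (8) implies
$$A(\chi w)=\tfrac12\chi\mu+F\ \text{ on }(0,\infty),\qquad F=\chi\Phi+[A,\chi]w.\tag{9}$$
By (3), the commutator maps $\mathbf H^{1/2}_{00}(\Gamma_1)$ continuously into $H^{1/2}(\mathbb R)$, and its values are smooth near $0$. Moreover $|F|\le C\|w\|_{L^1}x^{-2}$ for $x>\ell$.

### 3.3 A complementarity problem on the half-line

**Theorem 7** *Let $w\in X$ have bounded support and satisfy $Aw=m+F$ on $(0,\infty)$. Assume that $(w,m)$ is complementary, $F\in H^{1/2-}(0,\infty)$ and $F=O(x^{-2})$ at infinity.*

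*(i) We have $w'\in L^q$ for $q<2$, and $w=kw_0+o(\sqrt x)$ as $x\to0$, where $k\ge0$ satisfies*
$$k^2=\frac8\pi\int_0^\infty F\cdot w'\,dx,\qquad k\ge\frac2\pi\int_0^\infty x^{-1/2}F_2\,dx.\tag{10}$$

*(ii) Suppose also that $r^{1/2}F(r\,\cdot)\to0$ in $C^{1/5}[\frac14,4]$ as $r\to0$. Then $w-k\chi w_0\in H^{3/2-}(\mathbb R)$ and $2m-k\chi\mu_0\in H^{1/2-}(0,\infty)$. If $k>0$, then $w_1=0<w_2$ on some interval $(0,x_0)$.*

**Proof.** We write $G=G_w$. Since $w\ge0$, we have $G_{|w|}\le\sqrt2|G|$, which allows us to combine Lemmas 3 and 4.

*Step 1: growth.* By Lemma 4, $w\in H^{3/2-}_{\rm loc}(0,\infty)$, hence $m\in H^{1/2-}_{\rm loc}(0,\infty)$, and
$$\int_r^{2r}|w'|^2\le Cr|G(r)|^2+C\int_{r/2}^{4r}|F|^2.$$
Young's inequality for the multiplicative convolution gives $\int r|G|^2dr\le C\int|w|^2dx/x$. Integrating in $r$, we get $\sqrt x\,w'\in L^2$. Since $w_j'=0$ a.e. on $\{w_j=0\}$, we have $m\cdot w'=0$, and (5) becomes
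$$\frac{\pi r}2|G(r)|^2=\int_0^\infty\frac x{x+r}\,F\cdot w'\,dx.\tag{11}$$
From $x/(x+r)\le\sqrt{x/r}$ it follows that $|G(r)|\le Cr^{-3/4}$.

From now on $r\le1$, $s<\frac12$, and $\delta>0$ is arbitrarily small. Scaling and the embedding of $H^{1/2-}$ into all $L^q$, $2\le q<\infty$, give $\|F(r\,\cdot)\|_{H^s(I')}\le Cr^{-\delta}$. If $|G(r)|\le Cr^{-\vartheta}$ for some $\vartheta\in(0,1)$, Lemma 4 therefore yields
$$\|w(r\,\cdot)\|_{H^{1+s}(I)}\le Cr^{1-\vartheta},\qquad\int_r^{2r}|F||w'|\le Cr^{1-\vartheta-\delta}.\tag{12}$$
Summing over dyadic intervals, we see that $F\cdot w'\in L^1$, and (11) gives
$$r|G(r)|^2=\frac{k^2}4+O(r^{1-\vartheta-\delta}).\tag{13}$$
Here $k\ge0$ is defined by the first formula in (10), whose right hand side is nonnegative by (11). Consequently (12) holds with $\vartheta=\frac12$. Thus $|w|\le C\sqrt x$, $w'\in L^q$ for $q<2$, and $w^r=r^{-1/2}w(r\,\cdot)$ is bounded in $H^{5/4}_{\rm loc}(0,\infty)$.

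*Step 2: direction.* We have $Aw\in L^q$ for $1<q<2$, and $Aw=O(x^{-2})$. Both sides of (2) are therefore holomorphic for $-1<\operatorname{Re}\omega<\frac12$, and they agree there. For real $\omega\in(0,\frac12)$ the imaginary part reads
$$\omega\cot(\pi\omega)\,\hat w_2(\omega)=\frac\omega2\,\hat w_1(\omega)+\int x^{-\omega}m_2\,dx+\int x^{-\omega}F_2\,dx.\tag{14}$$
Since $w_2\le C\sqrt x$, the left hand side stays bounded as $\omega\uparrow\frac12$. As $w_1,m_2\ge0$, we conclude that $\int x^{-3/2}w_1\,dx<\infty$. Dominated convergence gives $\sqrt r\,G_1(r)\to0$, and then (13) gives $\sqrt r\,G_2(r)\to k/2$.

Every cluster point $\bar w$ of $w^r$ thus satisfies $G_{\bar w}(t)=\frac k{2\sqrt t}e_2=G_{kw_0}(t)$ for all $t>0$. The map $v\mapsto G_v$ is injective, because $\pi G_v(t)=\int_0^\infty\xi e^{-t\xi}\int_0^\infty e^{-\xi x}v(x)\,dx\,d\xi$. Hence $w^r\to kw_0$ in $H^1_{\rm loc}(0,\infty)$. The left hand side of (14) now tends to $\pi k/2$, which completes the proof of (i).

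*Step 3: the active set for $k>0$.* By (i), $w_2>0$ and $m_2=0$ near $0$. Take $0\le\zeta\in C_c^\infty(0,\infty)$ equal to one on $[\frac15,5]$, and set $v=\zeta(w^r-kw_0)$ and $m^r=r^{1/2}m(r\,\cdot)$. Then $v\to0$ in $H^1(\mathbb R)$ as $r\to0$. Since $|w^r|\le C\sqrt x$, the function $A((1-\zeta)(w^r-kw_0))$ tends to zero in $C^1[\frac14,4]$. Therefore
$$\Lambda v_1+\tfrac12v_2'=m_1^r-\frac k{4\sqrt x}+o(1),\qquad \Lambda v_2-\tfrac12v_1'=o(1),$$
with remainders tending to zero in $C^{1/5}[\frac14,4]$. The last left hand side also tends to zero in $L^2(\mathbb R)$. By the local Hölder estimate for $\mathcal H$, its Hilbert transform $-v_2'-\frac12\Lambda v_1$ tends to zero in $C^{1/5}[\frac13,3]$. On this interval we arrive at the scalar equation
$$\tfrac34\Lambda v_1=m^r_1-\frac k{4\sqrt x}+o(1).\tag{15}$$

Fix $\eta\in C_c^\infty(\frac12,2)$ with $0\le\eta\le\eta(1)=1$. Let $M=\max v_1=o(1)$, and suppose that $v_1(1)>0$. The maximum of $v_1+M\eta$ exceeds $M$, so it is attained at some $\bar x\in(\frac12,2)$ with $v_1(\bar x)>0$. Near $\bar x$ we have $m_1^r=0$, and (15) shows that $v_1'=-\mathcal H\Lambda v_1$ is Hölder continuous there. The formula $\Lambda V(\bar x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{V(\bar x)-V(t)}{(\bar x-t)^2}dt$, applied to $V=v_1+M\eta$, gives $\Lambda v_1(\bar x)\ge-CM$. For small $r$ this contradicts (15). Hence $w_1(r)=0$ for all small $r$.

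*Step 4: the remainder.* We claim that $\tilde w=w-k\chi w_0$ satisfies
$$\|\tilde w(r\,\cdot)\|_{H^{1+s}(1/2,2)}\le Cr^{1-\delta}.\tag{16}$$
If $k=0$, then (13) improves $\vartheta$ to $(\vartheta+\delta)/2$. Iterating, we obtain (16) from (12).

If $k>0$, then $w_1$ and $m_2$ vanish near $0$. Lemma 2 with $\tau=0$ applies to $\Lambda w_2=F_2+m_2+\frac12w_1'$ and gives $\tilde w_2=O(x^{1-\delta})$. Thus $G_{|\tilde w_2|}(r)\le Cr^{-\delta}$. Near $0$ we have $\Lambda\tilde w_2=F_2-k[\Lambda,\chi]x_+^{1/2}\in H^{1/2-}$, and Lemma 4 gives (16).

In a dyadic partition of unity, the piece of $\tilde w$ at scale $r$ has $H^{1+s}(\mathbb R)$ norm $O(r^{1/2-s-\delta})$. Hence $\tilde w\in H^{3/2-}(\mathbb R)$. Finally, $2m-k\chi\mu_0=2A\tilde w+2k[A,\chi]w_0-2F\in H^{1/2-}$. □

### 3.4 Structure of the control and the multiplier

The following result needs neither (7) nor a second order condition.

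**Theorem 8** *For every stationary pair there are $k_0,k_1\ge0$ such that*
$$u+k_0\sqrt x\,e_2+k_1\sqrt{\ell-x}\,e_1\in H^{3/2-}(0,\ell),\qquad \mu-\frac{k_0\,e_1}{2\sqrt x}-\frac{k_1\,e_2}{2\sqrt{\ell-x}}\in H^{1/2-}(0,\ell).$$
*If $k_0>0$, then $u_1=b_1$ and $u_2<b_2$ in $\Gamma_1$ near $0$. If $k_1>0$, then $u_2=b_2$ and $u_1<b_1$ in $\Gamma_1$ near $\ell$. In particular $\mu\in\mathbf L^q$ for all $q<2$, and $\mu\in\mathbf L^2$ if and only if $k_0=k_1=0$.*

**Proof.** The pair $(w,\mu/2)$ is complementary, since $0\le\langle\mu,\zeta w\rangle\le\|\zeta\|_\infty\langle\mu,w\rangle=0$ for $\zeta\ge0$. Lemma 4 and (8) give the regularity away from the ends. We apply Theorem 7(i) to (9) and to the corresponding equation for $\mathcal Rw$, and obtain $u\in W^{1,3/2}$. The last assertion of Lemma 6 then verifies the hypothesis of Theorem 7(ii) at both ends. □

## 4 Asymptotics of the regularized problems

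The regularized problems of [5] are
$$\min\ J_\gamma(y,u)=J(y,u)+\tfrac\gamma2\|(u-b)^+\|^2_{\mathbf L^2(\Gamma_1)}\quad\text{subject to (1)},\ u\in\mathcal U.\tag{$\mathcal P_\gamma$}$$
They have solutions $(y_\gamma,u_\gamma)$. As $\gamma\to\infty$, these converge along subsequences in $\mathbf H^1\times\mathcal U$ to solutions of $(\mathcal P)$ ([5], Theorems 19 and 20).

In this section $\gamma$ runs through any sequence for which $(y_\gamma,u_\gamma)\to(y^*,u^*)$. We assume that $(y^*,u^*)$ satisfies (7), and $w,\lambda,\phi,\mu,k_0,k_1$ refer to this pair. We further assume the second order condition
$$q(h):=j''(u^*)[h,h]=\|v\|_{\mathbf H^1}^2+\alpha\|h\|_{\mathbf L^2}^2+2c(v,v,\lambda)\ge\sigma\|h\|_X^2\quad\text{for all }h\in\mathcal U,\tag{17}$$
where $v=S'(u^*)h$ and $\sigma>0$. As in [5], Theorem 17, it holds when $\lambda$ is small.

We note that if $h_N\rightharpoonup0$ in $\mathcal U$, then
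$$q(h_N)=\|S'(u^*)h_N\|^2_{\mathbf H^1}+o(1)=\|h_N\|_X^2+o(1).\tag{18}$$
Indeed, $v_N=S'(u^*)h_N$ tends to zero in $\mathbf L^4$. Hence $c(v_N,v_N,\lambda)=-c(v_N,\lambda,v_N)\to0$, and $v_N$ differs from the Stokes extension of $h_N$ by a null sequence in $\mathbf V$. Lemma 1 and $\|h_N\|_{\mathbf L^2}\to0$ give (18).

### 4.1 The boundary layer profile

For vectors $m,a,E\in\mathbb R^2$ let $P(m,a,E)=m\cdot E+\frac12|(a+E)^-|^2$. If $m,a\ge0$ and $m\cdot a=0$, then
$$\tfrac12|(a+E)^--m|^2\le P(m,a,E)+\tfrac12|m|^2\le\tfrac12|E+m|^2.\tag{19}$$
The difference in the first inequality is $m\cdot(a+E)^+$, and the second follows from $|(a+E)^-|\le|E|$. For $k\ge0$ and $E\in X$ we define
$$\mathcal J_k(E)=\tfrac12\|E\|_X^2+\int_0^\infty\Big(P(k\mu_0,kw_0,E)+\tfrac12|k\mu_0|^2\,\mathbb 1_{x>1}\Big)dx.$$

**Lemma 9** *The functional $\mathcal J_1$ has a unique minimizer $E_*$, and $kE_*$ is the unique minimizer of $\mathcal J_k$, with value $k^2\mathcal J_1(E_*)$. The infimum of $\mathcal J_1$ is unchanged if $E=-\mu_0$ is required for large $x$. The function $\Psi=w_0+E_*$ solves $2A\Psi=\Psi^-$ on $(0,\infty)$, and $K=\|E_*\|_X$ satisfies*
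$$\frac{61}{256}\le K^2\le\frac14.$$

**Proof.** The integrand is convex in $E$. For $x<1$ it is at least $\mu_0\cdot E$. For $x>1$ it is nonnegative and vanishes at $E=-\mu_0$, by (19). Hence $\mathcal J_1$ is proper, coercive, strictly convex and lower semi-continuous. This gives $E_*$, and the equation for $\Psi$ is its Euler equation. The statement on $\mathcal J_k$ follows by homogeneity, the case $k=0$ being trivial.

With $\chi_R=\chi(\cdot/R)$, the functions $\chi_RE_*-(1-\chi_R)\mu_0$ converge to $E_*$ in $X$ as $R\to\infty$. For large $R$ their integrand is at most that of $E_*$, by convexity. This proves the statement on the infimum.

Let $E=E_*$ and $E^t=t^{1/2}E(t\,\cdot)$. A change of variables gives
$$\mathcal J_1(E^t)=\frac t2K^2-\frac18\ln t+\frac12\int_0^\infty\Big(\big(\sqrt x/t+E_2\big)^-\Big)^2dx+\text{const}.$$
For $t$ near $1$, the integrand and its $t$-derivative are bounded by $CE_2^4/x\in L^1$. The derivative vanishes at $t=1$, so
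$$K^2=\frac14-2\int_0^\infty\sqrt x\,\Psi_2^-\,dx\le\frac14.$$

For the lower bound let $B_j^2=\langle\Lambda E_j,E_j\rangle$. Then $K^2\ge2B_1^2+2B_2^2-2B_1B_2\ge\frac32B_2^2$, so $B_2^2\le\frac16$. We have $\xi\coth\pi\xi\ge\max(1/\pi,|\xi|)$. The Hausdorff-Young and Hölder inequalities therefore give
$$\int_0^\infty E_2^4\,\frac{dx}x\le\frac{B_2^4}{2\pi}\int_{\mathbb R}(\xi\coth\pi\xi)^{-2}d\xi\le2B_2^4\le\frac1{18}.$$
Since $\sqrt x\,\Psi_2^-\le\sqrt x\,(|E_2|-\sqrt x)^+\le\frac{27}{256}E_2^4/x$, we obtain $K^2\ge\frac14-\frac3{256}$. □

The profile $E_*$ and the constant $K\in(0.488,0.5]$ are independent of the domain and of all data.

### 4.2 The regularization error

For $E^0,E^1\in X$ let
$$\Theta_\gamma(E^0,E^1)=\chi E^0(\gamma\,\cdot)+\mathcal R\big(\chi E^1(\gamma\,\cdot)\big).$$
As $\gamma\to\infty$ these functions tend weakly to zero, and their squared $X$-norms tend to $\|E^0\|_X^2+\|E^1\|^2_X$. This follows from dilation invariance, from $\chi(\cdot/\gamma)E^j\to E^j$ in $X$, and from the separation of the two supports.

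**Theorem 10** *Assume (7) and (17), and let $k=(k_0^2+k_1^2)^{1/2}$. As $\gamma\to\infty$,*
$$\gamma^{1/2}(u^*-u_\gamma)-\Theta_\gamma(k_0E_*,k_1E_*)\to0\quad\text{in }\mathbf H^{1/2}_{00}(\Gamma_1),\tag{20}$$
$$\gamma^{1/2}\|y_\gamma-y^*\|_{\mathbf H^1}\to Kk,\tag{21}$$
$$J(y^*,u^*)-J_\gamma(y_\gamma,u_\gamma)=\frac{k^2}8\,\frac{\ln\gamma}\gamma+\frac{C_*+o(1)}\gamma,\tag{22}$$
*with a constant $C_*$. If $k=0$, then $\|y_\gamma-y^*\|_{\mathbf H^1}+\|u_\gamma-u^*\|_X=O(\gamma^{-1+\delta})$ for every $\delta>0$.*

**Proof.** By Theorem 8,
$$\mu=k_0\chi\mu_0+k_1\mathcal R(\chi\mu_0)+\rho,\qquad\rho\in H^{1/2-}.$$
Let $d=\min(x,\ell-x)$ and $L_\gamma=\frac12\int_{\gamma d>1}|\mu|^2$. Then $L_\gamma-\frac{k^2}8\ln\gamma$ converges. For small $h\in\mathcal U$ we define
$$D_\gamma(h)=\gamma\big(J_\gamma(S(u^*-h),u^*-h)-J(y^*,u^*)\big)+L_\gamma.$$
Since $j'(u^*)=-\mu$ on $\mathcal U$, Taylor's formula gives
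$$D_\gamma(h)=\frac\gamma2q(h)+O(\gamma\|h\|_X^3)+\Pi_\gamma(h),\qquad \Pi_\gamma(h)=\int_0^\ell\Big(P(\mu,\gamma w,\gamma h)+\tfrac12|\mu|^2\,\mathbb 1_{\gamma d>1}\Big)dx.$$
For large $\gamma$ we have $y_\gamma=S(u_\gamma)$, and $h_\gamma=u^*-u_\gamma$ minimizes $D_\gamma$.

Let $R\ge1$. By Theorem 8, the functions $\gamma^{1/2}w(\cdot/\gamma)-k_0w_0$ and $\gamma^{-1/2}\mu(\cdot/\gamma)-k_0\mu_0$ tend to zero in $L^2(0,R)$. Rescaling, and using the compact embedding of $X$ into $L^4(0,R)$, we obtain the following statement and its analogue at $x=\ell$.

(∗) If $h$ depends on $\gamma$ and $\gamma^{1/2}h(\cdot/\gamma)\rightharpoonup E$ in $X$, then the part of $\Pi_\gamma(h)$ over $(0,R/\gamma)$ converges to the part over $(0,R)$ of the integral in $\mathcal J_{k_0}(E)$.

*Upper bound.* Take $E\in X$ with $E=-\mu_0$ on $[R,\infty)$, and $\tilde\rho\in C_c^\infty(0,\ell)$. Set
$$h=\gamma^{-1/2}\Theta_\gamma(k_0E,k_1E)-\gamma^{-1}\tilde\rho+t_\gamma w.$$
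The first two terms are $O(1/\gamma)$ in $L^1$. By (7) we can therefore choose $t_\gamma=O(1/\gamma)$ such that $h\in\mathcal U$. Since $\mu\cdot w=0$, the last term only replaces $w$ by $(1+t_\gamma)w$ in $P$.

On $\{\gamma d>R\}$ we have $\gamma(h-t_\gamma w)+\mu=\rho-\tilde\rho$. By (19), this set contributes at most $\frac12\|\rho-\tilde\rho\|_{L^2}^2$ to $\Pi_\gamma(h)$. On the remaining set we use (∗). Moreover $\gamma q(h)\to k^2\|E\|_X^2$ by (18). Hence $\limsup D_\gamma(h)\le k^2\mathcal J_1(E)+\frac12\|\rho-\tilde\rho\|^2_{L^2}$, and Lemma 9 gives
$$\limsup D_\gamma(h_\gamma)\le k^2\mathcal J_1(E_*).\tag{23}$$

*Compactness.* Let $\tilde h_\gamma=\gamma^{1/2}h_\gamma$ and $\mu_\gamma=\gamma(u_\gamma-b)^+=\gamma(w+h_\gamma)^-$. We have $\int_{\gamma d<1}d\,|\mu|^2\le C/\gamma$ and $\int|h|^2/d\le C\|h\|^2_X$. Together with (19) this gives
$$\Pi_\gamma(h_\gamma)\ge\frac12\int_0^\ell\big|\mu_\gamma-\mu\,\mathbb 1_{\gamma d>1}\big|^2dx-C\|\tilde h_\gamma\|_X.$$
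As $h_\gamma\to0$, (17) and (23) imply
$$\|\tilde h_\gamma\|_X+\|\mu_\gamma-\mu\,\mathbb 1_{\gamma d>1}\|_{L^2}\le C.\tag{24}$$

*Lower bound.* Every subsequence has a further subsequence along which
$$\tilde h_\gamma\rightharpoonup\bar h,\qquad\tilde h_\gamma(\cdot/\gamma)\rightharpoonup E^0,\qquad(\mathcal R\tilde h_\gamma)(\cdot/\gamma)\rightharpoonup E^1\qquad\text{in }X.$$
Write $\tilde h_\gamma=\bar h+\Theta_\gamma(E^0,E^1)+r_\gamma$. By dilation invariance, $(\tilde h_\gamma-\bar h,\Theta_\gamma(E^0,E^1))_X\to\|E^0\|_X^2+\|E^1\|_X^2$. Applying (18) to $\tilde h_\gamma-\bar h$, we find
$$q(\tilde h_\gamma)=q(\bar h)+\|E^0\|_X^2+\|E^1\|_X^2+\|r_\gamma\|_X^2+o(1).$$
The integrand of $\Pi_\gamma$ is nonnegative on $\{\gamma d>R\}$. Using (∗) and letting $R\to\infty$, we obtain
$$D_\gamma(h_\gamma)\ge\tfrac12q(\bar h)+\mathcal J_{k_0}(E^0)+\mathcal J_{k_1}(E^1)+\tfrac12\|r_\gamma\|_X^2+o(1),$$
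where both functionals are finite by (23). Comparison with (23) and Lemma 9 show that $\bar h=0$, $E^j=k_jE_*$, $r_\gamma\to0$ and $D_\gamma(h_\gamma)\to k^2\mathcal J_1(E_*)$. This proves (20) and (22). Since $y^*-y_\gamma=S'(u^*)h_\gamma+O(\|h_\gamma\|_X^2)$, (21) follows from (18) and (20).

*The case $k=0$.* Now $\mu\in H^s$ for every $s<\frac12$. Truncating its sine series at frequency $\gamma$, we obtain $\tilde\rho$ with $\|\mu-\tilde\rho\|_{L^2}+\gamma^{-1/2}\|\tilde\rho\|_X\le C\gamma^{-s}$. We compare $h_\gamma$ with $h=-\gamma^{-1}\tilde\rho+t_\gamma w\in\mathcal U$ and use (19) on all of $(0,\ell)$. This gives
$$\gamma\|h_\gamma\|_X^2\le C\big(\gamma\|h\|_X^2+\|\mu-\tilde\rho\|_{L^2}^2\big)\le C\gamma^{-2s}.\qquad\square$$

In the singular case, (22) shows that the value function is not asymptotic to a rational model of the kind used for path-following in [9].

### 4.3 The regularized active sets

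By Theorem 8, the active sets of $u^*$ do not change near a singular end. The regularized controls behave differently.

**Theorem 11** *Assume (7), (17) and $k_0>0$. For every large $\gamma$ and every $\delta>0$,*
$$b-u_\gamma=\kappa_\gamma\,x^{1/2-i\varepsilon}+O(x^{1-\delta})\quad\text{as }x\to0.$$
*Moreover $\gamma^{i\varepsilon}\kappa_\gamma\to k_0\kappa_*$, where $\kappa_*$ is a universal constant with $|\kappa_*|^2=4/(3+12\varepsilon^2)$. Consequently, for large $\gamma$, each of the sets $\{u_{\gamma,j}>b_j\}$, $j=1,2$, has infinitely many components accumulating at $0$. The reflected statement holds if $k_1>0$.*

**Proof.** For large $\gamma$ we have $\nu>\mathcal M(y_\gamma)$. As in Lemma 5, (6) holds for $(y_\gamma,u_\gamma)$ with $\mu_\gamma$ and some $\lambda_\gamma,\phi_\gamma$. By coercivity $\lambda_\gamma\to\lambda$ in $\mathbf V$, and hence $\phi_\gamma\to\phi$ in $L^2/\mathbb R$. Furthermore, (20) gives
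$$0\le\int\mu_\gamma\cdot w\le\gamma\|h_\gamma\|^2_{L^2}\to0.$$
Testing (6) with an extension of $w$, we see that the means of $\phi_\gamma$ converge as well. By Lemma 6, $\Phi_\gamma\to\Phi$ in every $H^s$, $s<\frac12$.

Let $w_\gamma=b-u_\gamma$ and $v_\gamma=\chi w_\gamma$. By (9),
$$Av_\gamma=\tfrac\gamma2v_\gamma^-+F_\gamma,$$
where $F_\gamma\to F$ in $L^q$ for $2\le q<\infty$, with uniform decay $O(x^{-2})$. Lemma 2 gives the expansion.

We next determine $|\kappa_\gamma|$. We have $G_{x^\omega}(r)=\omega r^{\omega-1}/\sin\pi\omega$ and $\sin\pi\omega_{1/2}=2/\sqrt3$. Also $\int v_\gamma^-\cdot v_\gamma'=-\frac12\int(|v_\gamma^-|^2)'=0$. Letting $r\to0$ in (5), we obtain
$$\frac{3\pi}8|\omega_{1/2}\kappa_\gamma|^2=\int_0^\infty F_\gamma\cdot v_\gamma'\,dx.$$
By (24), $x^{1/4}Av_\gamma$ is bounded in $L^2(0,\infty)$. Lemma 2 then shows that $x^{1/4}v_\gamma'\rightharpoonup x^{1/4}(\chi w)'$ in $L^2$, while $x^{-1/4}F_\gamma\to x^{-1/4}F$ strongly. From (10) we conclude that
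$$3|\omega_{1/2}\kappa_\gamma|^2\to k_0^2.\tag{25}$$

For the phase, let $U_\gamma=\gamma^{1/2}w_\gamma(\cdot/\gamma)$, whose coefficient of $x^{1/2-i\varepsilon}$ is $\gamma^{i\varepsilon}\kappa_\gamma$. By (20), (24) and $|w|\le C\sqrt x$, we have $U_\gamma\to k_0\Psi$ in $L^4(0,\ell)$ and in $L^1((1+x)^{-2}dx)$. By (3) and Lemma 9,
$$A(\chi U_\gamma)=\tfrac12\chi U_\gamma^-+\gamma^{-1/2}\chi\,\Phi_\gamma(\cdot/\gamma)+[A,\chi]U_\gamma\ \to\ k_0A(\chi\Psi)\quad\text{in }L^4(0,\infty),$$
with uniform decay $O(x^{-2})$. Formula (4) gives $\gamma^{i\varepsilon}\kappa_\gamma\to k_0\kappa_*$, where $\kappa_*$ is the coefficient of $\chi\Psi$. Its modulus follows from (25).

For large $\gamma$ we thus have $\kappa_\gamma\neq0$, and both components of $b-u_\gamma$ change sign infinitely often as $x\to0$. □

**Remark 12** Successive sign changes of a component of the leading term differ in scale by the factor $e^{\pi/\varepsilon}\approx6\cdot10^7$, so ordinary meshes will not resolve them. The error (21) arises at the much larger scale $1/\gamma$. The experiments of [5] use one control component and a constant bound, and are not covered by our assumptions.

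## 5 Examples

It remains to show that the singular case occurs. We obtain it from the inequality in (10).

**Theorem 13** *Suppose that every solution of $(\mathcal P)$ satisfies (7). Then there are smooth targets $z_N\to z_d$ in $\mathbf H^1(\Omega)$ with the following property. For large $N$ and every smooth $z$ with $\|z-z_N\|_{\mathbf H^2}<1/N$, all solutions of $(\mathcal P)$ with target $z$ satisfy (7) and have $k_0,k_1\ge1$.*

**Proof.** Fix $0\le\eta\in C_c^\infty(1,2)$, $\eta\ne0$, and put $\psi_N=-N^{3/5}\eta(N\,\cdot)\,e_2$ and $\varphi_N=\psi_N+\mathcal R\psi_N$. Define the smooth function $z_N$ by the Neumann problem
$$(z_N-z_d,v)_{\mathbf H^1}=\int_{\Gamma_1}\varphi_N\cdot v\quad\text{for all }v\in\mathbf H^1(\Omega).$$
Since $\varphi_N\to0$ in $L^{3/2}$, we have $z_N\to z_d$ in $\mathbf H^1$.

Consider any sequence of smooth targets $z_N+\xi_N$, with $N\to\infty$ and $\|\xi_N\|_{\mathbf H^2}<1/N$, and corresponding solutions $(y_N,u_N)$. It suffices to prove the assertion along a subsequence. The solutions are bounded, and by lower semi-continuity a subsequence converges weakly to a solution for the target $z_d$. Since $c(v,y,v)=-c(v,v,y)$, the function $\mathcal M$ is continuous in $\mathbf L^4$. Hence $\nu-\mathcal M(y_N)$ is eventually bounded below by a positive constant.

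By Lemma 5 these pairs are stationary, and $\lambda_N$ is bounded. So is $\phi_N$, as we see by testing (6) with $\mathbf H^1_0$ and with extensions of $b-u_N$. Equation (6) remains true if the target is replaced by $z_d+\xi_N$ and $\mu_N$ by $\mu_N-\varphi_N$. Lemma 6 therefore gives
$$A(b-u_N)=\tfrac12\mu_N-\tfrac12\varphi_N+\Phi_N,$$
with $\Phi_N$ bounded in $L^4$. From (9) and (10) it follows that
$$k_0\ge\frac{N^{1/10}}\pi\int_1^2x^{-1/2}\eta\,dx-C\ \to\ \infty.$$
The same estimate holds for $k_1$ by reflection. □

**Example 14** Let $\nu,\alpha>0$ be arbitrary, $f=0$, $g=0$, and let $b\ge0$ have nonzero flux. For $z_d=0$ the only solution of $(\mathcal P)$ is $(0,0)$, so Theorem 13 applies. For the targets $z$ which it provides, comparison with $(0,0)$ gives $\|y-z\|_{\mathbf H^1}\le\|z\|_{\mathbf H^1}$ for every solution. Thus $y$ and $\lambda$ are small for large $N$, and (17) holds.

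We obtain a nonempty $\mathbf H^2$-open set of smooth targets to which Theorems 10 and 11 apply at both ends. For each of them the multiplier is not in $\mathbf L^2(\Gamma_1)$, the regularization error has exact order $\gamma^{-1/2}$, and the regularized active sets have infinitely many components for large $\gamma$.
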